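\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MISE}{MISE}

\title{A Short Consistency Proof for Density Estimation\\ based on Spline Quasi-Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spline quasi-interpolation turns a sample into a smooth probability density by an explicit
local formula. Tamborrino, Falini and Mazzia introduced a quadratic estimator of this kind and
showed that its mean squared error tends to zero uniformly on the sampling interval. In this
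paper we give a simpler proof of their theorem. At each point, the estimator is a convex
combination of three difference quotients of the empirical distribution function, taken over
intervals that contain the point. The theorem then follows from the mean and variance of one
binomial variable. The argument includes the endpoints and gives the original error bound with
one of its three terms removed. The best constants in this bound are also determined.
\end{abstract}

\noindent\textbf{Keywords:} Spline Quasi-Interpolation, Density Estimation, Consistency,
Bernstein--B\'ezier form

\section{Introduction}

The most direct way to estimate a probability density near a point is to take the fraction of
the sample lying in a short interval and divide it by the length of that interval. Fixed
intervals give the histogram, and a moving interval gives the estimator of Rosenblatt
\cite{Rosenblatt}. Both are easy to analyze, because the count is binomial, but both are
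discontinuous. Many refinements have been studied, among them averaged shifted histograms
\cite{Scott}, the edge frequency polygon \cite{Jones}, and piecewise polynomials fitted to binned
data \cite{Delicado,Tenkorang}. Gehringer and Redner \cite{GR} proved mean square convergence for
an estimator built from normalized B-splines, and later spline methods are surveyed in
\cite{Kirkby}.

Tamborrino, Falini and Mazzia \cite{TFM} apply the B-spline Hermite quasi-interpolant (BSHQI) of
\cite{MS} to finite differences of the empirical distribution function, and use the resulting
estimator $\hat f_n$ for the marginals of a copula mixture. Their main theorem
\cite[Theorem 2.3]{TFM} concerns a density $f\in C^1[a,b]$, a sample of size $n$ and a mesh of
step $h$. It states that $\hat f_n$ is uniformly consistent, meaning that the mean squared error
$\MSE(\hat f_n(x)):=\E(\hat f_n(x)-f(x))^2$ tends to zero uniformly in $x\in[a,b]$ when $h\to0$
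and $nh\to\infty$. The bound given there is
\begin{equation}\label{eq:old}
\MSE(\hat f_n(x))\le S_1^2h^2+\frac{S_0}{nh}+\frac{S_0^2}{n},
\qquad S_0:=\max_{[a,b]}f,\quad S_1:=\max_{[a,b]}|f'|.
\end{equation}
Their proof, which follows \cite{GR}, is the only earlier one that we know for this estimator. It
rewrites the spline coefficients as values of a kernel estimator, expands the bias as a sum of
kernel integrals, and expands the variance as a double sum over pairs of B-splines.

In this work we show that $\hat f_n(x)$ is a weighted mean of three of the elementary estimates
described at the start. Each uses an interval that contains $x$ and has length $h$ or $2h$. By
convexity, the mean squared error of $\hat f_n(x)$ is at most the largest of their three errors.
This gives \eqref{eq:old} without its last term, and it needs no kernels and no covariances.

The tools are classical. The binomial analysis of a difference quotient goes back to
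\cite{Rosenblatt}. Passing from B-spline coefficients to the Bernstein--B\'ezier form is standard
in geometric design \cite{Farin}, and the averages of adjacent histogram heights that it produces
here are the nodal values used in \cite{Jones}. That the BSHQI coefficients are histogram heights
was noticed in \cite{TFM}, and we prove it again below. Our contribution is to read all three
B\'ezier coefficients as counts over intervals containing $x$, and to deduce the theorem from this.

In Section \ref{sec:bshqi} we recall the estimator, prove the theorem, and then examine how far it
can be sharpened. Section \ref{sec:conclusions} summarizes the results.

\section{BSHQI density estimation}\label{sec:bshqi}

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) random variables with
density $f$ on a fixed interval $[a,b]$, and let $F_n(x):=\#\{i:X_i\le x\}/n$. Put $h=(b-a)/N$ and
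$x_k=a+kh$ for $k=0,\ldots,N$. The construction in \cite{TFM} starts from the differences
\[
F'_{h,k}=\frac{F_n(x_{k+1})-F_n(x_{k-1})}{2h},\qquad
F''_{h,k}=\frac{F_n(x_{k+1})-2F_n(x_k)+F_n(x_{k-1})}{h^2},\qquad 0<k<N,
\]
completed at the endpoints by
\[
F'_{h,0}=\frac{F_n(x_1)-F_n(x_0)}{h},\qquad
F'_{h,N}=\frac{F_n(x_N)-F_n(x_{N-1})}{h},\qquad F''_{h,0}=F''_{h,N}=0.
\]
The estimator is $\hat f_n=\sum_{j=-2}^{N-1}\lambda_jB_j$ on $[a,b]$ and zero elsewhere, where
$\lambda_{-2}=F'_{h,0}$, $\lambda_{N-1}=F'_{h,N}$ and
\begin{equation}\label{eq:lambda}
\lambda_{k-1}=\frac12\left(F'_{h,k}+F'_{h,k+1}\right)-\frac h4\left(F''_{h,k+1}-F''_{h,k}\right),
\qquad k=0,\ldots,N-1.
\end{equation}
Here $B_{-2},\ldots,B_{N-1}$ are the quadratic B-splines with knots
$a,a,a,x_1,\ldots,x_{N-1},b,b,b$, taken continuous on $[a,b]$. We use only their standard explicit
form (see, e.g., \cite{deBoor}). At $x=x_k+th$, with $0\le k<N$ and $0\le t\le1$, only
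$B_{k-2},B_{k-1},B_k$ can be nonzero, their sum is $1$, and
\begin{equation}\label{eq:B}
B_{k-2}(x)=\tfrac12(1-t)^2\quad\text{if }k>0,\qquad
B_k(x)=\tfrac12t^2\quad\text{if }k<N-1.
\end{equation}

For an interval $J=[u,v]$ with $u<v$, define the difference quotient
\[
D(J):=\frac{F_n(v)-F_n(u)}{v-u}.
\]
We apply it to the cells $I_k:=[x_k,x_{k+1}]$ and to the intervals
$J_k:=[x_k-h,x_k+h]\cap[a,b]$. By definition, $F'_{h,k}=D(J_k)$ for $k=0,\ldots,N$. The next
theorem expresses the estimator through these quotients.

\begin{theorem}\label{th:form}
If $x=x_k+th$, with $0\le k<N$ and $0\le t\le1$, then
\begin{equation}\label{eq:form}
\hat f_n(x)=(1-t)^2\,D(J_k)+2t(1-t)\,D(I_k)+t^2\,D(J_{k+1}).
\end{equation}
\end{theorem}

\begin{proof}
Let $H_j:=D(I_j)$, $0\le j<N$, be the histogram heights, and set $H_{-1}:=H_0$, $H_N:=H_{N-1}$.
Then
\begin{equation}\label{eq:H}
F'_{h,j}=\tfrac12(H_{j-1}+H_j),\qquad hF''_{h,j}=H_j-H_{j-1},\qquad j=0,\ldots,N,
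\end{equation}
so \eqref{eq:lambda} becomes
\[
\lambda_{j-1}=\tfrac14(H_{j-1}+2H_j+H_{j+1})-\tfrac14(H_{j-1}-2H_j+H_{j+1})=H_j,
\qquad 0\le j<N.
\]
Also $\lambda_{-2}=H_{-1}$ and $\lambda_{N-1}=H_N$. Since the B-splines sum to $1$,
\begin{align*}
\hat f_n(x)&=H_k+(H_{k-1}-H_k)\,B_{k-2}(x)+(H_{k+1}-H_k)\,B_k(x)\\
&=H_k+(F'_{h,k}-H_k)\,(1-t)^2+(F'_{h,k+1}-H_k)\,t^2 .
\end{align*}
The second line uses \eqref{eq:B} and \eqref{eq:H}. In each of the two cases excluded in
\eqref{eq:B}, the corresponding term is zero in both lines. As $1-(1-t)^2-t^2=2t(1-t)$, this is
\eqref{eq:form}.
\end{proof}

To obtain consistency, it remains to estimate a single quotient.

\begin{lemma}\label{lem:one}
Let $f\in C^1[a,b]$, let $J=[u,v]\subseteq[a,b]$ have length $\ell>0$, and let $x\in J$. Then
\[
\E\bigl(D(J)-f(x)\bigr)^2\le\frac{S_1^2\ell^2}{4}+\frac{S_0}{n\ell}.
\]
\end{lemma}

\begin{proof}
The count $n\ell D(J)$ is binomial with parameters $n$ and $p=\int_Jf\le S_0\ell$. Hence
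$\Var D(J)=p(1-p)/(n\ell^2)\le S_0/(n\ell)$. Since $|f(y)-f(x)|\le S_1|y-x|$,
\[
|\E D(J)-f(x)|=\left|\frac1\ell\int_u^v\bigl(f(y)-f(x)\bigr)\,dy\right|
\le S_1\frac{(x-u)^2+(v-x)^2}{2\ell}\le\frac{S_1\ell}{2}.
\]
Adding the squared bias to the variance gives the claim.
\end{proof}

\begin{theorem}\label{th:main}
Let $X_1,\ldots,X_n$ be i.i.d.\ with density $f\in C^1[a,b]$. For all $n,N\ge1$,
\begin{equation}\label{eq:main}
\sup_{x\in[a,b]}\MSE(\hat f_n(x))\le S_1^2h^2+\frac{S_0}{nh}.
\end{equation}
In particular, $\hat f_n$ is uniformly consistent if $h\to0$ and $nh\to\infty$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $x\in I_k$. The weights in \eqref{eq:form} are nonrandom, nonnegative and sum to $1$. The
intervals $J_k,I_k,J_{k+1}$ all contain $x$ and have length $h$ or $2h$. By convexity of the
square and Lemma \ref{lem:one},
\[
\MSE(\hat f_n(x))\le\max_{J\in\{J_k,I_k,J_{k+1}\}}\E\bigl(D(J)-f(x)\bigr)^2
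\le\frac{S_1^2(2h)^2}{4}+\frac{S_0}{nh}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem of \cite{TFM}, including the bound \eqref{eq:old}.
The rest of the section gives consequences and complements.

When $S_1>0$, the right side of \eqref{eq:main} is smallest at $h=(S_0/(2nS_1^2))^{1/3}$. Any
choice of $N$ of order $n^{1/3}$ gives a mean squared error $O(n^{-2/3})$, uniformly in $x$.
Integrating \eqref{eq:main} over $[a,b]$, outside which $f$ and $\hat f_n$ vanish, yields the
result of \cite[Corollary 2.4]{TFM} on the mean integrated squared error.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:main},
\[
\MISE(\hat f_n):=\int_{\mathbb R}\MSE(\hat f_n(x))\,dx
\le(b-a)\left(S_1^2h^2+\frac{S_0}{nh}\right),
\]
which tends to zero if $h\to0$ and $nh\to\infty$.
\end{corollary}

\begin{observation}
The proof is local: for $x\in I_k$, the maxima $S_0$ and $S_1$ may be taken over
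$J_k\cup J_{k+1}$ only. Points of this set can lie at distance $2h$ from $x$, whereas the bias
estimate in \cite{TFM} bounds that distance by $h$. This affects the constant obtained by that
argument, but not consistency. Theorem \ref{th:main} shows that the constant stated there is correct.
\end{observation}

\begin{observation}
Formula \eqref{eq:form} also shows that $\hat f_n$ is a density of class $C^1[a,b]$, which is
\cite[Theorem 2.1]{TFM}. All its terms are nonnegative. By \eqref{eq:H}, the two polynomial pieces
meeting at an interior knot $x_k$ both have value $F'_{h,k}$ and slope $F''_{h,k}$ there. Finally,
each of the three weights has integral $h/3$ over $I_k$, so that, almost surely,
\[
\int_a^b\hat f_n(x)\,dx=\frac h6\sum_{k=0}^{N-1}(H_{k-1}+4H_k+H_{k+1})
=h\sum_{k=0}^{N-1}H_k=F_n(b)-F_n(a)=1.
\]
\end{observation}

\begin{observation}
Suppose that $F_n$ gives mass $w_i$ to $X_i$, where the $w_i\ge0$ are nonrandom and sum to $1$.
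Theorem \ref{th:form} and $\E D(J)$ are unchanged, while
$\Var D(J)=p(1-p)\sum_iw_i^2/\ell^2$. Hence \eqref{eq:main} holds with $1/n$ replaced by
$\sum_iw_i^2$, and the weighted estimator of \cite{TFM} is uniformly consistent if $h\to0$ and
$h^{-1}\sum_iw_i^2\to0$. Some condition on the weights is needed: if $w_1=1$, then
$\hat f_n(x)=0$ with probability at least $1-3S_0h$.
\end{observation}

\subsection{Sharpness of the consistency result}

We first determine the best constants in \eqref{eq:main}. Let $x=x_k+th\in I_k$ and $s=1-t$. The
averages of $|y-x|$ over $y$ in $J_k$, $I_k$ and $J_{k+1}$ are at most
\[
\frac h2(1+t^2),\qquad\frac h2(1-2st),\qquad\frac h2(1+s^2),
\]
respectively. These values are exact except for the shortened intervals $J_0$ and $J_N$, where the
average is at most $h/2$. Keeping the weights in \eqref{eq:form}, we get
\[
|\E\hat f_n(x)-f(x)|\le\frac{S_1h}{2}\Bigl(s^2(1+t^2)+2st(1-2st)+t^2(1+s^2)\Bigr)
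=\frac{S_1h}{2}\,(1-2s^2t^2).
\]
By convexity, $\Var\hat f_n(x)$ is at most the largest variance of the three quotients, hence at
most $S_0/(nh)$. Therefore
\begin{equation}\label{eq:sharp}
\sup_{x\in[a,b]}\MSE(\hat f_n(x))\le\frac{S_1^2h^2}{4}+\frac{S_0}{nh}.
\end{equation}
For $f(x)=2(1-x)$ on $[0,1]$ the right side is $h^2+2/(nh)$, while $\hat f_n(0)=D(I_0)$ gives
\[
\MSE(\hat f_n(0))=h^2+\frac{(2-h)(1-h)^2}{nh}.
\]
Letting $h\to0$ with $nh^3\to\infty$, and then with $nh^3\to0$, shows that neither constant in
\eqref{eq:sharp} can be lowered.

Next we consider the meaning of uniformity. Here, as in \cite{TFM}, the supremum over $x$ is taken
outside the expectation. Under the same hypotheses, $\sup_x|\hat f_n(x)-f(x)|$ need not tend to
zero in probability, as the classical empty-cell argument shows. Take $f=1$ on $[0,1]$, $n\ge2$
and $N=2M$ with $M=\lceil n/\sqrt{\log n}\,\rceil$, so that $h\to0$ and $nh\to\infty$. The
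intervals $J_1,J_3,\ldots,J_{2M-1}$ have length $1/M$ and disjoint interiors. Let $Z$ count those
that contain no observation. Each is empty with probability $q=(1-1/M)^n\ge e^{-2n/M}$, and two
given ones are both empty with probability $(1-2/M)^n\le q^2$. Thus
\[
\Var Z\le\E Z,\qquad \E Z=Mq\ge Me^{-2\sqrt{\log n}}\to\infty,
\]
and Chebyshev's inequality gives $\mathbf P(Z=0)\le1/\E Z\to0$. If $J_k$ is empty, then
$\hat f_n(x_k)=D(J_k)=0$. Hence $\sup_x|\hat f_n(x)-f(x)|\ge1$ with probability tending to $1$.

\section{Conclusions}\label{sec:conclusions}

In Bernstein--B\'ezier form, the BSHQI density estimator is a weighted mean of three scaled
binomial counts over intervals containing the point of estimation. The consistency theorem of
\cite{TFM} follows by convexity, under the original hypotheses, on the whole closed interval and
with a smaller error bound. The same formula shows that the estimator is a $C^1$ density and gives
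the best constants in the bound.

\end{document}
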